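# The Best Increment Law for Random-Walk Metropolis on a Curved Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a target density be concentrated within distance $\varepsilon$ of a closed manifold of dimension $m$ and codimension $k$. We ask how large the spectral gap of the Random-Walk Metropolis algorithm can be made when the law of its increments is arbitrary. For every curve and every hypersurface the answer is of order $\varepsilon$. For a generic manifold with $m,k\ge2$ and $m+k\ge6$ it is of order $\varepsilon^2$, so small Gaussian steps cannot be beaten. In the three remaining cases, $(m,k)=(2,2)$, $(2,3)$ and $(3,2)$, the largest orders that occur on an open set of manifolds are exactly $\varepsilon^{4/3}$, $\varepsilon^{3/2}$ and $\varepsilon^{11/6}$. They are reached by adding a singular component to the increment law.

## 1. Introduction

Tuning the Random-Walk Metropolis algorithm (RWM) is usually treated as a finite-dimensional problem. The increments are Gaussian, and one selects their scale [16] or covariance [15]. For smooth, strongly log-concave targets the resulting spectral gaps are well understood [1]. Work on other increment laws suggests that the restriction costs little. Bimodal increments gain constant factors in examples [19], and random step-sizes protect against poor tuning [12]. For Gaussian and certain heavy-tailed targets, Kamatani [13] showed that no symmetric law improves the dependence on the dimension.

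Beskos, Roberts, Thiery and Pillai [3] introduced a different asymptotic regime, motivated by inverse problems with small noise. The dimension is fixed, and the target is a ridge of thickness $\varepsilon\to0$ and codimension $k$. For flat ridges and isotropic Gaussian increments, they found a diffusion on the time scale $\varepsilon^{-2}$ when the steps have size $\varepsilon$, and a jump process on the time scale $\varepsilon^{-k}$ when the steps have size one. Long, rarely accepted steps thus improve the order only when $k=1$. Later work avoids the slowdown by changing the algorithm [2].

As noted in [3], on a flat ridge the difficulty disappears once the increments are aligned with the ridge. A curved ridge has no single direction to align with, and this raises the question studied here. *If the ridge is known and the increment law may be designed for it, how fast can RWM be?* Our answers are the following.

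i. On no closed ridge can the gap exceed order $\varepsilon$. This order is attained on every hypersurface, and on every curve whatever its codimension (Theorem 1).

ii. On a generic ridge with $m,k\ge2$ and $m+k\ge6$, the diffusive regime of [3] is optimal among all increment laws (Theorem 2).

iii. In the three remaining cases the generic gap is $O(\varepsilon^\theta)$, with $\theta=4/3$, $3/2$ or $11/6$. Each bound is attained, without logarithmic loss, on a nonempty open set of ridges (Theorems 2 and 3).

iv. On a generic surface in $\mathbb R^4$, a suitable law beats every isotropic Gaussian by a factor of order at least $\varepsilon^{-1/2}$ (Theorem 4).

The fractions have a geometric origin. An increment $z$ is accepted from the part of the ridge $M$ lying within $\varepsilon$ of $M-z$. Where two surfaces in $\mathbb R^4$ cross transversally, this part measures $\varepsilon\times\varepsilon$. If they share a tangent direction it measures $\varepsilon\times\varepsilon^{1/2}$, and one more order of contact gives $\varepsilon\times\varepsilon^{1/3}$. However, a point typically has only finitely many partners with the best contact, so the corresponding moves are almost deterministic. To yield a spectral gap, they must form an expander.

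Contacts between translated or reflected copies of a submanifold have been studied in singularity theory [7, 8, 9], and the sublevel-set exponents we meet are classical. Our expander adapts the Fourier argument of Margulis [14] and Gabber and Galil [10]. It is a local spectral gap in the spirit of [4]. DeWitt and Dolgopyat [6] obtain essential spectral gaps from the action on covectors for volume-preserving diffeomorphisms. Our maps are only locally defined and need not preserve volume, so we prove the version we need.

Section 2 gives the setting and Section 3 the results. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorems 3 and 4. Section 6 describes what remains open. Four technical proofs are deferred to the Appendix.

## 2. Random-Walk Metropolis on a Curved Manifold

A *ridge* is a compact, connected, smooth submanifold $M\subset\mathbb R^n$ without boundary, of dimension $m\ge1$ and codimension $k=n-m\ge1$. A property is *generic* if it holds on an open dense set of embeddings of each fixed manifold, in the $C^\infty$ topology. Put $d(w)=\operatorname{dist}(w,M)$. Throughout, the probability densities $\pi_\varepsilon$ satisfy the following for small $\varepsilon$.

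**Assumption 1.**

(a) We have $\pi_\varepsilon(w)\lesssim\varepsilon^{-k}e^{-d(w)/\varepsilon}$. For each fixed $R$, we have $\pi_\varepsilon\gtrsim\varepsilon^{-k}$ on $\{d\le R\varepsilon\}$.

(b) There is $a>0$ such that, for every $K$, some $R$ has the following property. If $d(w)\ge R\varepsilon$, then $\{w'\in B(w,\varepsilon):\pi_\varepsilon(w')\ge K\pi_\varepsilon(w)\}$ has volume at least $a\varepsilon^n$.

One example is $\pi_\varepsilon\propto\exp\{A-d^2/2\varepsilon^2\}$ with $A$ bounded. Another is the posterior $\exp\{A-|\Phi|^2/2\varepsilon^2\}$, restricted to a compact set $\{|\Phi|\le c\}$ on which $\Phi$ is a submersion, with $M=\Phi^{-1}(0)$.

Given a symmetric probability measure $q$ on $\mathbb R^n$, RWM proposes $w+z$ with $z\sim q$ and accepts with probability $1\wedge\pi_\varepsilon(w+z)/\pi_\varepsilon(w)$. Its Dirichlet form is $\mathcal E_q=\int\mathcal E_z\,q(dz)$, where

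$$\mathcal E_z(f)=\tfrac12\int|f(w+z)-f(w)|^2\,\{\pi_\varepsilon(w)\wedge\pi_\varepsilon(w+z)\}\,dw .$$

We study

$$\operatorname{Gap}_\varepsilon(q)=\inf_f\frac{\mathcal E_q(f)}{\operatorname{Var}_{\pi_\varepsilon}(f)},\qquad \gamma^\star(\varepsilon)=\sup_q\operatorname{Gap}_\varepsilon(q),$$

the infimum being over nonconstant $f\in L^2(\pi_\varepsilon)$. The law $q$ may be singular and may depend on $\pi_\varepsilon$ in any way. Since $\mathcal E_z=\mathcal E_{-z}$, laws constructed below are symmetrised without comment.

### 2.1. Notation

Constants in $\lesssim$ and $\asymp$ may depend on the ridge, on the constants of Assumption 1 and on other objects fixed before $\varepsilon$. They do not depend on $\varepsilon$, $\delta$ or $z$. The second fundamental form is $\mathrm{II}$, and integrals over $M$ use its volume measure. For $U\subset M$ set $\operatorname{Var}_U(g)=\inf_c\int_U|g-c|^2$. By connectedness, any fixed finite open cover $(U_i)$ of $M$ satisfies

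$$\operatorname{Var}_M(g)\lesssim\sum_i\operatorname{Var}_{U_i}(g).\tag{1}$$

By *transversality* we mean this consequence of the jet and multijet theorems [11, Ch. II, §4]. If a set of jets at $r$ distinct points is a countable union of submanifolds of codimension greater than $rm$, then a residual set of embeddings avoids it.

## 3. Optimal Spectral Gap

**Theorem 1.** *For every ridge,*

$$\varepsilon^{\min(m,k,2)}\lesssim\gamma^\star(\varepsilon)\lesssim\varepsilon .$$

*In particular, $\gamma^\star(\varepsilon)\asymp\varepsilon$ if $m=1$ or $k=1$.*

For $m,k\ge2$, define $\theta$ by the following table. We call the first three cases *exceptional*.

| $(m,k)$ | $(2,2)$ | $(2,3)$ | $(3,2)$ | $m+k\ge6$ |
|---|---|---|---|---|
| $\theta$ | $4/3$ | $3/2$ | $11/6$ | $2$ |

**Theorem 2.** *Let $m,k\ge2$. A generic ridge satisfies $\gamma^\star(\varepsilon)\lesssim\varepsilon^\theta$. In particular, $\gamma^\star(\varepsilon)\asymp\varepsilon^2$ generically when $m+k\ge6$.*

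**Theorem 3.** *Let $(m,k)$ be exceptional. There is a $C^\infty$-open set of embeddings on which $\gamma^\star(\varepsilon)\asymp\varepsilon^\theta$, and every embedding is a uniform limit of members of this set.*

**Theorem 4.** *A generic ridge with $m=k=2$ satisfies $\varepsilon^{3/2}\lesssim\gamma^\star(\varepsilon)\lesssim\varepsilon^{4/3}$.*

All our lower bounds are attained by laws of the form

$$q=\tfrac12q_0+\tfrac12q_1,\qquad q_0=\mathrm N(0,\varepsilon^2I_n),\tag{2}$$

where $q_1$ depends only on $M$. For curves, $q_1$ is the law of the difference of two independent uniform points of $M$. This is an idealised form of the differential evolution proposal [18].

**Remark 1.** If $k\ge2$, then $\sup_{s>0}\operatorname{Gap}_\varepsilon(\mathrm N(0,s^2I_n))\asymp\varepsilon^2$ on every ridge. Theorems 3 and 4 are therefore polynomial improvements on the best step-size. Also, genericity cannot be dropped from Theorem 2, since a hypersurface of an affine subspace of $\mathbb R^n$ has $\gamma^\star(\varepsilon)\asymp\varepsilon$. Both facts are checked in Section 4.2.

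## 4. Proof of the Universal and Generic Bounds

### 4.1. Reduction to the manifold

If $f$ is bounded, Lipschitz and nonconstant on $M$, then $\operatorname{Var}_{\pi_\varepsilon}(f)\gtrsim1$, and so

$$\gamma^\star(\varepsilon)\lesssim\sup_z\mathcal E_z(f).\tag{3}$$

To estimate the right-hand side, put $M(z,\delta)=\{x\in M:d(x+z)\le\delta\}$.

**Proposition 1.** *Uniformly over $z$ and measurable $0\le\psi\le1$,*

$$\int\psi(w)\{\pi_\varepsilon(w)\wedge\pi_\varepsilon(w+z)\}\,dw\lesssim\varepsilon^2+\sum_{1\le j\le\varepsilon^{-1/2}}j^ke^{-j}\int_{M(z,2j\varepsilon)}\sup_{B(x,j\varepsilon)}\psi\;dx .$$

*Proof.* Where $j-1\le\max\{d(w),d(w+z)\}/\varepsilon<j$, the minimum of the densities is $O(\varepsilon^{-k}e^{-j})$. Such a $w$ lies in the normal disc of radius $j\varepsilon$ at a point of $M(z,2j\varepsilon)$. Integration in normal coordinates gives the sum. By Assumption 1(a), the indices $j>\varepsilon^{-1/2}$ contribute $O(\varepsilon^2)$. ∎

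For lower bounds we use the forms

$$\mathcal D_z(g)=\varepsilon^{-m}\iint_{M\times M}\mathbf 1(|x+z-x'|\le\varepsilon)\,|g(x)-g(x')|^2\,dx\,dx' .$$

The next result is proved in Section A.1.

**Proposition 2.**

*(i) Suppose that $\gamma\le1$ and that $\gamma\operatorname{Var}_M(g)\lesssim\mathcal D_0(g)+\int\mathcal D_z(g)\,q_1(dz)$ for all $g\in L^2(M)$. Then the law (2) has $\operatorname{Gap}_\varepsilon(q)\gtrsim\gamma$.*

*(ii) Let $X,Y$ be random points of $M$, each with density $O(1)$, such that $|X-Y|\le s$. If $s$ lies between $\varepsilon$ and a small constant, then*

$$\mathbb E|g(X)-g(Y)|^2\lesssim(s/\varepsilon)^2\,\mathcal D_0(g).$$

*Moreover, $\varepsilon^2\operatorname{Var}_M(g)\lesssim\mathcal D_0(g)$.*

### 4.2. Proof of Theorem 1

*Lower bound.* Proposition 2 gives $\operatorname{Gap}_\varepsilon(q_0)\gtrsim\varepsilon^2$. If $q_1(B(x'-x,\varepsilon))\gtrsim\varepsilon^b$ for all $x,x'\in M$, then $\int\mathcal D_z\,q_1(dz)\gtrsim\varepsilon^{b-m}\operatorname{Var}_M$. A standard Gaussian has $b=n$, which gives $\varepsilon^k$. The difference of two independent uniform points has $b=2m$, which gives $\varepsilon^m$.

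*Upper bound.* We show that the tangent plane changes slowly under every increment law. Let $P(x)$ be the orthogonal projector onto $T_xM$. It is nonconstant because $M$ is closed. Let $\mathrm{pr}$ be the nearest-point projection. Choose a smooth, compactly supported map $\mathbf n$ with $\mathbf n(w)=w-\mathrm{pr}(w)$ near $M$.

The function $G(x)=\mathbf n(x+z)$ is bounded in $C^2(M)$ uniformly in $z$. Integration by parts gives, for each component,

$$\int_M\operatorname{sech}^2(G_i/\delta)\,|\nabla G_i|^2=-\delta\int_M\tanh(G_i/\delta)\,\Delta G_i\lesssim\delta .$$

Let $\delta$ be small, $x\in M(z,\delta)$ and $x'=\mathrm{pr}(x+z)$. Then $|G(x)|\le\delta$ and $DG(x)=(I-P(x'))P(x)+O(\delta)$. Projectors of equal rank satisfy $|(I-P')P|^2=\frac12|P-P'|^2$ in Frobenius norm. Hence

$$\int_{M(z,\delta)}|P(x)-P(x')|^2\,dx\lesssim\delta .$$

Let $f$ be a bounded Lipschitz extension of a nonconstant entry of $P$. For $x\in M(z,2j\varepsilon)$ and $w\in B(x,j\varepsilon)$, we have $|f(w+z)-f(w)|^2\lesssim|P(x)-P(x')|^2+j^2\varepsilon^2$. Proposition 1 yields $\mathcal E_z(f)\lesssim\varepsilon$, and (3) concludes the proof. ∎

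To check Remark 1, take $x\in M$ and note that $\{d\le\delta\}\cap B(x,r)$ has volume $O(\delta^kr^m)$. For $Z\sim\mathrm N(0,s^2I_n)$ and $k\ge2$ it follows that

$$\mathbb E\big[|Z|^2\,\mathbf 1(d(x+Z)\le\delta)\big]\lesssim s^2\min(1,\delta/s)^k\le\delta^2 .$$

Proposition 1 then bounds the Dirichlet form of any fixed bounded Lipschitz function by $O(\varepsilon^2)$. For the second claim, a Gaussian on the direction space of the affine subspace has $b=m+1$.

### 4.3. Proof of Theorem 2

We find one point at which $M$ has only mild contact with all of its translates. A bump function at that point serves in (3).

Let $G$ be a germ at $0$ of a smooth map $\mathbb R^m\to\mathbb R^k$. When $DG(0)$ has rank one, choose linear target coordinates with $dG_i(0)=0$ for $i\ge2$. Let $G^\flat$ be the restriction of $(G_2,\dots,G_k)$ to the hypersurface $\{G_1=G_1(0)\}$. We call $G$ *tame* in any of these cases:

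- The rank of $DG(0)$ is at least two.
- The rank is one, $(m,k)=(2,3)$, and $G^\flat$ has nonzero second derivative.
- The rank is one and $k=2$. The Hessian of $G^\flat$ is either nondegenerate, or has a one-dimensional kernel along which the third derivative is nonzero.

Tameness is an open semialgebraic condition on the 3-jet. Its complement has codimension greater than $m$. Indeed, rank zero has codimension $mk$. Rank one has codimension $(m-1)(k-1)$, which exceeds $m$ when $k\ge3$ and $m+k\ge6$. In the other cases, failure of tameness at rank one imposes at least two further conditions. The total is $4$ for $(m,k)=(2,3)$ and at least $m+1$ for $k=2$.

The following estimate is proved in Section A.2.

**Proposition 3.** *Let $G_u$ depend smoothly on a finite-dimensional parameter, with $G_{u_0}$ tame at $0$. There is a neighbourhood $W$ of $0$ such that, uniformly over $u$ near $u_0$, $c\in\mathbb R^k$ and $\delta>0$,*

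$$\operatorname{vol}\{s\in W:|G_u(s)-c|\le\delta\}\lesssim\delta^\theta .$$

Place a point $x_0\in M$ at the origin. Write $M$ nearby as a graph $t=h(s)$ over its tangent plane, and set $\Phi(s,t)=t-h(s)$. We call $x_0$ *quiet* if:

(Q1) the germ of $\partial_vh$ at $0$ is tame for every unit vector $v$;

(Q2) for every $x'\in M\setminus\{0\}$, the germ at $x'$ of $M\ni x\mapsto\Phi(x-x')$ is tame.

**Proposition 4.** *A generic ridge has a quiet point.*

*Proof.* Fix a point $x_0$ of the underlying manifold. The family

$$H_{r,v}(s)=\frac{h(s+rv)-h(s)}r$$

extends smoothly to $r=0$, where it equals $\partial_vh$. For $x'=(rv,h(rv))$, the germ in (Q2) is $rH_{r,v}$ up to an additive constant. So (Q1) implies (Q2) on a punctured neighbourhood $U\setminus\{x_0\}$, uniformly over nearby embeddings. By compactness, quietness of $x_0$ is an open condition.

For density, first add to $h$ near $0$ a small polynomial with terms of degrees two to four. For each $v$, the map from this polynomial to the 3-jet of $\partial_vh$, modulo constants, is affine and onto. The bad polynomials thus have codimension greater than $m$. Their union over $v\in S^{m-1}$ is null, so (Q1) can be arranged.

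Now keep $\Phi$ fixed. It is a submersion, so (Q2) fails at $x'$ only when the 3-jet of the embedding at $x'$ lies in a set of codimension greater than $m$. Transversality gives arbitrarily small perturbations avoiding this set. Multiply such a perturbation by a fixed cutoff that vanishes near $x_0$ and equals one outside a compact subset of $U$. Where the cutoff varies, (Q2) persists by openness. ∎

Let the origin be quiet. We claim that, for some $\rho>0$, all $z$ and all $\delta\le1$,

$$\min(1,|z|^2)\,\operatorname{vol}\{x\in M(z,\delta):|x+z|\le\rho\}\lesssim\delta^\theta .\tag{4}$$

Points of this set satisfy $|\Phi(x+z)|\lesssim\delta$.

Suppose first that $z=(rv,b)$ has length below a small constant. For $x=(s,h(s))$ we have $\Phi(x+z)=b-rH_{r,v}(s)$. If the set in (4) is nonempty, then $|z|\lesssim r+\delta$, which settles the case $r\le\delta$. If $r>\delta$, then (Q1), Proposition 3 and compactness of $S^{m-1}$ give the bound $r^2(\delta/r)^\theta\lesssim\delta^\theta$.

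The other relevant $z$ range over a compact set not containing $0$. Fix $z_0$ in it. If $-z_0\notin M$, the set in (4) is empty for $z$ near $z_0$ and $\rho$ small. If $-z_0\in M$, apply (Q2) and Proposition 3 to the family $x\mapsto\Phi(x+z)$. A finite cover proves (4).

Finally, let $f$ be smooth, supported in $B(0,\rho/2)$ and nonconstant on $M$. Then

$$|f(w+z)-f(w)|^2\lesssim\min(1,|z|^2)\,\{\mathbf 1(|w+z|<\rho/2)+\mathbf 1(|w|<\rho/2)\}.$$

After a shift of $w$, the second term is the first with $-z$ in place of $z$. Proposition 1 and (4) give $\mathcal E_z(f)\lesssim\varepsilon^\theta$, and (3) proves the theorem. ∎

## 5. Proof of the Fractional Rates

We first show that maps pairing points of high contact can be used at rate $\varepsilon^\theta$. We then give a criterion for finitely many such maps to control the variance. Finally we produce ridges that meet the criterion.

### 5.1. Resonant maps

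Write two pieces of $M$ as graphs of $h$ and $h'$ in a common linear splitting $\mathbb R^m\times\mathbb R^k$. The *contact map* of the points $x,x'$ above $\xi,\xi'$ is

$$G(s)=\{h'(\xi'+s)-h'(\xi')\}-\{h(\xi+s)-h(\xi)\}.$$

It is unchanged if the pieces are translated separately.

The pair is *1-resonant* if $DG(0)$ has rank one, that is, if $V=T_xM\cap T_{x'}M$ has dimension $m-1$. For $k=2$, it is *2-resonant* if in addition the Hessian of $G^\flat$ has a one-dimensional kernel. That Hessian is $\lambda(\mathrm{II}_{x'}-\mathrm{II}_x)|_V$, where $\lambda$ is the common conormal. Neither notion depends on the splitting.

For Theorem 3 we use $p$-resonance with $p=1$ when $k=3$ and $p=2$ when $k=2$. For Theorem 4 we use $p=1$. In this section

$$\theta=1+\frac1{p+1}+\frac{m-2}2 ,$$

which agrees with the table for Theorem 3 and equals $3/2$ for Theorem 4.

A *resonant map* is a diffeomorphism $T$ between open subsets of $M$ such that every pair $(x,Tx)$ is $p$-resonant. Its inverse is also resonant. A *chain* is a finite composition of resonant maps. A quadratic form $\mathcal F$ on $L^2(M)$ is *controlled* if, for some law $q_1$ independent of $\varepsilon$,

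$$\varepsilon^\theta\mathcal F(g)\lesssim\mathcal D_0(g)+\int\mathcal D_z(g)\,q_1(dz)\qquad\text{for all }g.$$

Finite sums of controlled forms are controlled. By (1) and Proposition 2(i), it suffices to show that each point has a neighbourhood $U$ with $\operatorname{Var}_U$ controlled.

**Proposition 5.** *If $T$ is a chain and $K$ is a compact subset of its domain, then $\int_K|g-g\circ T|^2$ is controlled.*

*Proof.* By the triangle inequality and a finite cover, we may take $T$ resonant and $K$ a small ball in graph coordinates. Let $G_\xi$ be the contact map at $(\xi,T\xi)$. There are local coordinates $s=\Psi_\xi(t)$, smooth in $\xi$ and with $\Psi_\xi(0)=0$, such that

$$|G_\xi(\Psi_\xi(t))|\lesssim|t_1|+|t_2|^{p+1}+|t_3|^2 .$$

The variable $t_3$ is present only when $m=3$. To obtain these coordinates, take $t_1$ to be the component $G_{\xi,1}$. If $p=2$, also put the kernel of the Hessian of $G_\xi^\flat$ along the $t_2$-axis. The bound is then Taylor's formula.

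Fix a small $c>0$ and draw three independent uniform variables: $\xi$ in $K$, $u$ in the ball of radius $c\varepsilon$ in $\mathbb R^m$, and $t$ in the box

$$|t_1|\le c\varepsilon,\qquad|t_2|\le c\varepsilon^{1/(p+1)},\qquad|t_3|\le c\varepsilon^{1/2}.$$

The box has volume of order $\varepsilon^\theta$. Let $X,Y$ be the points of the first graph above $\xi$ and $\xi+\Psi_\xi(t)$. Let $X',Y'$ be the points of the second graph above $T\xi$ and $T\xi+\Psi_\xi(t)+u$. Let $q_1$ be the law of $Z=X'-X$.

Given $\xi$, the pair $(Y,Y')$ has density $O(\varepsilon^{-\theta-m})$ and satisfies $|Y+Z-Y'|\le\varepsilon$. Hence

$$\mathbb E|g(Y)-g(Y')|^2\lesssim\varepsilon^{-\theta}\int\mathcal D_z(g)\,q_1(dz).$$

Since $\Psi_\xi(0)=0$, the map $\xi\mapsto\Psi_\xi(t)$ is small in $C^1$. For fixed $(t,u)$, the maps $\xi\mapsto Y$ and $\xi\mapsto Y'$ are therefore uniformly bi-Lipschitz. So all four points have bounded densities. Also $|X-Y|$ and $|X'-Y'|$ are $O(\varepsilon^{1/3})$. Proposition 2(ii) gives

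$$\mathbb E|g(X)-g(Y)|^2+\mathbb E|g(X')-g(Y')|^2\lesssim\varepsilon^{-4/3}\mathcal D_0(g)\le\varepsilon^{-\theta}\mathcal D_0(g).$$

The last two displays bound $\mathbb E|g(X)-g(X')|^2$ as required. ∎

### 5.2. A stable expander

Let $\mathsf B$ be the open unit ball of $\mathbb R^m$, and let $\mathsf C=(-4,4)^m$. We prove the next result in Section A.3.

**Proposition 6.** *Let $m\ge2$. There are $\eta>0$ and a finite set $\mathcal G$ of affine maps of determinant one with the following property. If smooth maps $S_L$ satisfy $\|S_L-L\|_{C^1(2\overline{\mathsf C})}<\eta$ for all $L\in\mathcal G$, then*

$$\eta\operatorname{Var}_{\mathsf B}(g)\le\sum_{L\in\mathcal G}\int_{\mathsf C}|g-g\circ S_L|^2\qquad\text{for all }g\in L^2_{\rm loc}(\mathbb R^m).$$

Call $x\in M$ *expanding* if, in some chart with $x\in\mathsf B$, there are chains $S_L$ satisfying this hypothesis. By Propositions 5 and 6, an expanding point has a neighbourhood with controlled variance.

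A *shear along $\omega$* is a map $u\mapsto u+\alpha(u)\omega$, where $\alpha$ is affine and constant along $\omega$. By Gaussian elimination, the shears along any $m$ independent vectors generate all affine maps of determinant one. Hence $x$ is expanding if the following holds in coordinates centred at $x$.

**(S)** For $m$ independent vectors $\omega$, each shear along $\omega$ is a limit as $\rho\to0$, in $C^1$ on bounded sets, of rescaled chains $u\mapsto\rho^{-1}S_\rho(\rho u)$.

The deduction uses only finitely many shears and one small value of $\rho$.

### 5.3. Proof of Theorem 3

We build a finite collection of small patches that offers an expanding partner to every sufficiently curved point with $|\mathrm{II}|\le1$. The patches obey the same curvature bound, so they also serve one another. We then insert them into a given ridge.

#### 5.3.1. Regular pairs

Let $\mathcal J$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^k$ of degree at most $p$ without constant term. Let $Jh(\xi)\in\mathcal J$ be the Taylor polynomial of $h$ at $\xi$, with its constant removed. Resonance means

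$$Jh'(\xi')-Jh(\xi)\in\Sigma,$$

where $\Sigma\subset\mathcal J$ is a submanifold of codimension $m$, invariant under nonzero scalars.

For $\sigma\in\Sigma$, let $V$ and $\mathbb R\nu$ be the kernel and image of $D\sigma(0)$. If $p=1$, let $v$ span $V$. If $p=2$, let $\lambda\ne0$ annihilate $\nu$, and let $v$ span the kernel of $\lambda D^2\sigma|_V$. Let $\Lambda_\sigma:\mathcal J\to\mathbb R^m$ be the differential at $\sigma$ of a local defining map of $\Sigma$.

For $p=1$, we have $\Lambda_\sigma\psi=0$ exactly when $\psi(v)\in\mathbb R\nu$. For $p=2$, choose coordinates with $D\sigma(0)s=(s_1,0)$. Then $\Lambda_\sigma\psi=0$ exactly when, at $0$,

$$d\psi_2|_V=0,\qquad\partial_v^2\psi_2-\partial_1\psi_2\,\partial_v^2\sigma_1-2\,\partial_v\psi_1\,\partial_1\partial_v\sigma_2=0 .\tag{5}$$

The first equation keeps the rank of $\sigma+t\psi$ equal to one, to first order in $t$. To that order, $\lambda$ becomes $(-t\,\partial_1\psi_2,1)$ and $y\in V$ becomes $y-t\,d\psi_1(y)e_1$. Differentiating the $(v,v)$ entry of the restricted Hessian gives the second equation. In both cases,

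$$\text{for $\psi$ homogeneous of degree $p$,}\qquad\Lambda_\sigma\psi=0\iff\psi(v)\in\mathbb R\nu .\tag{6}$$

A germ $h$ at $0$ is *$\sigma$-regular* if the linear map

$$A_\sigma(h):u\longmapsto\Lambda_\sigma J(\partial_uh)(0)$$

is invertible. A resonant pair with contact jet $\sigma$ is *regular* if both germs are $\sigma$-regular. This says that moving either point alone crosses the resonance condition transversally, so it does not depend on coordinates. By the implicit function theorem, a regular pair lies on the graph of a resonant map. That map persists, and changes little in $C^1$, under small perturbations of the embedding.

Call a germ *curved* if $D^2h(v,\cdot)$ is injective for some $v$ (when $k=3$), or if $\lambda D^2h$ is nondegenerate for some $\lambda$ (when $k=2$). This is an open condition on $\mathrm{II}$. The following facts are checked in Section A.4.

**Proposition 7.**

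*(i) The 2-jets that are not curved have codimension greater than $m$.*

*(ii) A curved germ is $\sigma$-regular for all $\sigma$ in an open dense subset of $\Sigma$.*

*(iii) Fix $\kappa\in\mathcal J$. For all $\sigma$ in an open dense subset of $\Sigma$, there is a curved $\sigma$-regular germ $h'$ with $Jh'(0)=\kappa+\sigma$. If $p=1$, its second derivative can be taken arbitrarily small.*

#### 5.3.2. A universal family of patches

A *patch* is the graph of a function $h$ over a closed ball, in some orthonormal coordinates, which is curved everywhere and has $|D^2h|<\beta$ on the doubled ball. Cutting off the nonlinear part of $h$ extends it to a graph that is affine outside a bounded set, with second derivative $O(\beta)$. Fix $\beta$, depending only on $n$, so that this extension has $|\mathrm{II}|<1$. Call a point *stably expanding* if it is expanding through chains made of regular pairs.

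**Proposition 8.** *Let $h$ be a curved germ with $|D^2h(0)|<\beta$. There are a finite family of patches, including one of $h$, and a neighbourhood of $0$ in that patch, with the following property. In any ridge containing translates of all the patches, every point of the neighbourhood is stably expanding.*

*Proof.* By Proposition 7, choose small $\sigma,\tau\in\Sigma$ with $\nu_\sigma,\nu_\tau$ independent, together with curved germs $h_\sigma,h_\tau$ that form regular pairs with $h$ having these contact jets. We may take their second derivatives smaller than $\beta$. For real homogeneous polynomials $\phi_p,\phi_{p+1}$ of degrees $p$ and $p+1$, put

$$\tilde h=h+(\rho\,\phi_p+\phi_{p+1})\,\nu_\tau .$$

In $C^1$ on bounded sets of $u$,

$$J\tilde h(\rho u)=Jh(0)+\rho\,\big\{J(\partial_uh)(0)+(\phi_p+\partial_u\phi_{p+1})\,\nu_\tau\big\}+O(\rho^2).$$

By (6), $\Lambda_\tau$ annihilates the last term in braces. The map $\Lambda_\sigma$ sends that term to $\alpha(u)e$, where $e\ne0$ is fixed and

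$$\alpha(u)=\phi_p(v_\sigma)+\partial_u\phi_{p+1}(v_\sigma).$$

Every affine $\alpha$ arises in this way. Put $\omega=A_\sigma(h)^{-1}e$, and take $\alpha$ constant along $\omega$.

Consider the loop $h\to h_\tau\to\tilde h\to h_\sigma\to h$ through points with coordinates $\rho u_0,\dots,\rho u_4$. After division by $\rho$, its four resonance equations converge to

$$A_\tau(h)u_0=A_\tau(h_\tau)u_1=A_\tau(h)u_2,$$

$$A_\sigma(h)u_2+\alpha(u_2)e=A_\sigma(h_\sigma)u_3=A_\sigma(h)u_4 .$$

Each equation is invertible in each of its two variables. For small $\rho$ the loop is therefore a chain of regular pairs, and its rescaling converges to $u_0\mapsto u_0+\alpha(u_0)\omega$. If $\alpha$ and $\rho$ are small, then $\tilde h$ is curved and $|D^2\tilde h|<\beta$ on a fixed neighbourhood of $0$. Repeating the loop gives arbitrary shears along $\omega$.

It remains to vary $\omega$. For $p=1$ it satisfies $D^2h(\omega,v_\sigma)\in\nu_\tau+\mathbb R\nu_\sigma$. For $p=2$, (5) gives $\lambda_\sigma D^2h(\omega,V_\sigma)=0$. Our choices of $\nu_\tau$, respectively $(\lambda_\sigma,V_\sigma)$, range over dense sets of directions. We can thus obtain $m$ independent vectors $\omega$, as in (S). Fix one sufficiently small $\rho$ and collect the finitely many patches used. ∎

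**Proposition 9.** *There is a finite family of patches with the following property. In any ridge containing translates of them, every curved point with $|\mathrm{II}|\le1$ forms a regular pair with a stably expanding point.*

*Proof.* Modulo translation, the $p$-jets of submanifolds with $|\mathrm{II}|\le1$ form a compact set. It is enough to treat a neighbourhood of one such jet $\kappa$, written over its tangent plane.

There is a nonempty open set $\Omega\subset\Sigma$ on which $|D^2(\kappa+\sigma)|<\beta$. For $p=1$ this is trivial. For $p=2$, take any $v\ne0$ and a nonzero $\lambda$ with $\lambda D^2\kappa(v,v)=0$. Take a hyperplane $V\ni v$ on which $\lambda D^2\kappa(v,\cdot)$ vanishes. Consider a jet with quadratic part $-\kappa$, whose linear part has kernel $V$ and image $\ker\lambda$. It lies in the closure of $\Sigma$, which gives $\Omega$. Shrink $\Omega$ so that Proposition 7(iii) applies throughout it and one defining map suffices.

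By the Cauchy–Binet formula, the functions $\sigma\mapsto\det A_\sigma(h)$, for all germs $h$, lie in one finite-dimensional space $E$ of continuous functions on $\Omega$. Choose nodes $\sigma_1,\dots,\sigma_N\in\Omega$ such that no nonzero element of $E$ vanishes at all of them. This remains true for all nearby nodes. Take germs $h_i$ with $Jh_i(0)=\kappa+\sigma_i$ from Proposition 7(iii), and include the families that Proposition 8 provides for them.

Let $h$ be curved, with $Jh(0)$ close to $\kappa$. Since $h_i$ is $\sigma_i$-regular, there is $\xi_i$ near $0$ such that $\sigma_i'=Jh_i(\xi_i)-Jh(0)$ lies in $\Omega$, close to $\sigma_i$. At $\xi_i$, the patch $h_i$ is $\sigma_i'$-regular and stably expanding. The required closeness involves only $Jh(0)$. By Proposition 7(ii), $\det A_\sigma(h)$ is a nonzero element of $E$. It is therefore nonzero at some $\sigma_i'$, and the corresponding pair is regular. ∎

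#### 5.3.3. Assembling the ridge

Start from any embedding. Each extended patch of Proposition 9 coincides with a plane outside a bounded set. Inside arbitrarily small disjoint balls, flatten the ridge and rotate a smaller concentric piece, so that it contains one flat disc parallel to each of these planes. Dilate until $|\mathrm{II}|<1$ everywhere and the discs have room for the extended patches, and insert them. The result is an embedding with $|\mathrm{II}|<1$.

This embedding is curved on a neighbourhood of the patches. By Proposition 7(i) and transversality, a small perturbation makes it curved everywhere. Multiplying the perturbation by a fixed cutoff, as in Proposition 4, we leave the patches untouched.

Every point now forms a regular pair with a stably expanding point. This property survives undoing the dilation, which leaves an embedding uniformly close to the original one. By compactness, it also survives small $C^\infty$ perturbations.

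On any ridge with this property, each point has a neighbourhood $U$ and a resonant map $T$, defined near $\overline U$, such that $\operatorname{Var}_{TU}$ is controlled. Since

$$\operatorname{Var}_U(g)\lesssim\int_U|g-g\circ T|^2+\operatorname{Var}_{TU}(g),$$

Proposition 5 shows that $\operatorname{Var}_U$ is controlled. Thus $\gamma^\star(\varepsilon)\gtrsim\varepsilon^\theta$ on an open set of embeddings. Intersecting it with the generic set of Theorem 2 completes the proof. ∎

### 5.4. Proof of Theorem 4

Only the lower bound remains. Here $m=k=2$ and $p=1$. Near a resonant pair, resonance is the single equation

$$F(\xi,\xi')=\det\{Dh'(\xi')-Dh(\xi)\}=0 .$$

Let $v$ span the kernel of $Dh'-Dh$, and let $\lambda$ annihilate its image. The partial differentials of $F$ are nonzero multiples of $\lambda D^2h(v,\cdot)$ and $\lambda D^2h'(v,\cdot)$. Call $x'$ a *good partner* of $x$ if both are nonzero, and let $\omega$ span the kernel of the first.

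*A good partner provides all shears along $\omega$.* Centre the coordinates at the pair. After relabelling, solve $F=0$ as $\xi_1'=\Gamma(\xi,\xi_2')$. For affine $\ell$ with $d\ell(\omega)=1$, setting $\xi_2'=\rho\,\ell(\xi/\rho)$ defines a resonant map $T_\ell$ near $0$ when $\rho$ is small. If $\alpha$ is affine and constant along $\omega$, the rescaling of $T_\ell^{-1}\circ T_{\ell+\alpha}$ converges to $u\mapsto u+\alpha(u)\omega$.

By (S), it suffices that every point have two good partners with independent directions $\omega$. This is an open condition by compactness. We show that it is dense.

*Degenerate partners are few.* Consider resonant pairs for which $\lambda\mathrm{II}_x$ is nondegenerate. If $x'$ is good, the nearby partners of $x$ form a smooth curve. Call $x'$ *degenerate* if it is not good, or if the line $\mathbb R\omega$ has vanishing first and second derivatives along this curve at $x'$.

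For a fixed jet at $x$, degenerate partners form a semialgebraic set of codimension at least three in the 3-jets at $x'$. Resonance is one condition, and $\lambda D^2h'(v,\cdot)=0$ is two more. For the second alternative, choose coordinates with $Dh(\xi)=0$ and $Dh'(0)s=(s_1,0)$. Along the curve,

$$v=(-a,1),\quad\lambda=(-b,1),\qquad a=\frac{\partial_2h_1'}{\partial_1h_1'},\quad b=\frac{\partial_1h_2'}{\partial_1h_1'} .$$

The line $\mathbb R\omega$ is a function of $(a,b)$. Its derivative in $a$ is nonzero because $\lambda\mathrm{II}_x$ is nondegenerate. For $j=1,2$, add to $h_1'$ a homogeneous polynomial $\phi$ of degree $j+1$. This changes $F$ and $b$ by $O(|s|^{j+1})$, and changes $a$ by $\partial_2\phi+O(|s|^{j+1})$. It therefore moves the $j$th derivative of $\mathbb R\omega$ freely while fixing the lower ones. So the two conditions are independent.

Three degenerate partners of one point would impose codimension $9$ on four points, and $9>8$. Three points with equal tangent planes would impose codimension $8>6$. By transversality and Proposition 7(i), a dense set of ridges has all the following properties:

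- Every point is curved and has at most two degenerate partners.
- Every point shares its tangent plane with at most one other point.
- The ridge lies in no hyperplane.

*Partners are many.* Fix $x$ on such a ridge, and let $x''$ be the other point with the same tangent plane, if there is one. Choose a nonzero conormal $\lambda_0$ at $x$, with $\lambda_0(x'')=\lambda_0(x)$ if $x''$ exists. After a change of sign, $\max_M\lambda_0>\lambda_0(x)$.

For every conormal $\lambda$ at $x$ near $\lambda_0$, a maximiser $x'$ of $\lambda$ on $M$ differs from $x$ and $x''$. Its tangent plane is annihilated by $\lambda$ and differs from $T_xM$. So $x'$ is a resonant partner of $x$, and it determines the direction of $\lambda$. Since $x$ is curved, $\lambda\mathrm{II}_x$ is nondegenerate for all but finitely many directions. We obtain infinitely many partners of the kind considered above, so one of them is not degenerate. Near it the partners are good and $\mathbb R\omega$ is nonconstant. ∎

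## 6. Conclusions and Future Work

Once the increment law is free, the cost of RWM depends on the dimension of the ridge as well as its codimension. Outside three exceptional cases, Theorems 1 and 2 give its generic order. Some questions remain.

- In the exceptional cases we have found the best order that survives perturbation of the ridge. We have not shown that every generic ridge attains it. The ridges of Theorem 3 are specially constructed, and other open sets may have smaller gaps.
- The laws in Theorems 3 and 4 use knowledge of the ridge, and our constants are not explicit. We do not know whether an adaptive algorithm can learn such laws cheaply.
- It would be interesting to know which exponents occur for non-generic ridges, such as orbits of compact groups.

## Appendix A. Proofs

### A.1. Proof of Proposition 2

(i) Take $R\ge1$ from Assumption 1(b), with $K=4\operatorname{vol}(B(0,1))/a$. For $f\in L^2(\pi_\varepsilon)$, let $g(x)$ and $W(x)$ be the mean and variance of $f$ under the uniform law on $B(x,(R+1)\varepsilon)$. Each point of $\mathbb R^n$ lies in this ball for a set of $x\in M$ of volume $O(\varepsilon^m)$. Writing the variance as a double integral and using Assumption 1(a) gives $\int_MW\lesssim\mathcal E_{q_0}(f)$.

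If $|x+z-x'|\le\varepsilon$, insert $f(w)$ and $f(w+z)$ between $g(x)$ and $g(x')$, and average over $w\in B(x,\varepsilon)$. This gives

$$|g(x)-g(x')|^2\lesssim W(x)+W(x')+\varepsilon^{-n}\int_{B(x,\varepsilon)}|f(w+z)-f(w)|^2\,dw .$$

Both $w$ and $w+z$ lie within $2\varepsilon$ of $M$. Integration yields

$$\mathcal D_z(g)\lesssim\mathcal E_{q_0}(f)+\mathcal E_z(f).\tag{7}$$

Subtract a constant from $f$ so that $\int_Mg=0$. Each $w$ with $d(w)\le R\varepsilon$ lies in $B(x,(R+1)\varepsilon)$ for a set of $x$ of volume $\gtrsim\varepsilon^m$. Thus

$$\int_{d\le R\varepsilon}f^2\,d\pi_\varepsilon\lesssim\int_M(W+g^2).$$

For $d(w)>R\varepsilon$, average $f(w)^2\le2|f(w)-f(w')|^2+2f(w')^2$ over the set in Assumption 1(b). Our choice of $K$ gives

$$\int_{d>R\varepsilon}f^2\,d\pi_\varepsilon\le C\,\mathcal E_{q_0}(f)+\tfrac12\int f^2\,d\pi_\varepsilon .$$

Hence $\operatorname{Var}_{\pi_\varepsilon}(f)\lesssim\mathcal E_{q_0}(f)+\operatorname{Var}_M(g)$. Together with (7), this proves (i).

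(ii) Put $\mathcal O_s(g)=s^{-m}\iint_{|x-x'|\le s}|g(x)-g(x')|^2$, so that $\mathcal O_\varepsilon=\mathcal D_0$. Given $(X,Y)$, draw $Y_0$ uniformly from $M\cap B(X,s)$. Both $(X,Y_0)$ and $(Y,Y_0)$ have density $O(s^{-m})$. Therefore $\mathbb E|g(X)-g(Y)|^2\lesssim\mathcal O_{2s}(g)$.

In each of finitely many charts, divide a translation of length $O(s)$ into $N=\lceil Cs/\varepsilon\rceil$ equal translations. The triangle inequality in $L^2$, followed by averaging over the translation, gives $\mathcal O_{2s}\lesssim N^2\mathcal O_\varepsilon$. This proves the first claim. For the second, fix a small $s$ and use (1). ∎

### A.2. Proof of Proposition 3

We may assume $\delta\le1$. If the rank is at least two, using two components as coordinates gives $O(\delta^2)$. Otherwise, use $G_{u,1}$ as a coordinate. It is confined to an interval of length $O(\delta)$. We fix its value and bound the volume of the slice.

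We use the sublevel estimate of van der Corput [5]. If $|\phi^{(j)}|\ge c_0>0$ on an interval, then $\{|\phi|\le r\}$ has length at most $C_j(r/c_0)^{1/j}$.

If $m=2$, tameness provides a component to which this applies, with $j=2$ when $k=3$ and $j\le3$ when $k=2$. The totals are $O(\delta^{3/2})$ and $O(\delta^{4/3})$.

If $m\ge3$, then $k=2$. The Morse lemma with parameters writes $G_{u,2}-c_2$ on the slice as $Q(y)+\phi(t)$. Here $Q$ is a fixed nondegenerate quadratic form on $\mathbb R^{m-2}$, and $|\phi''|\gtrsim1$ or $|\phi'''|\gtrsim1$ uniformly in the parameters. For bounded $b$,

$$\operatorname{vol}\{|y|\le1:|Q(y)+b|\le\delta\}\lesssim\begin{cases}\delta\,(|b|+\delta)^{-1/2},&m=3,\\ \delta\,(|b|+\delta)^{-1/4},&m\ge4.\end{cases}$$

The second bound holds because the density of $Q(y)$ has at worst a logarithmic singularity when $m\ge4$. The set $\{|\phi|\le r\}$ has length $O(r^{1/3})$. Summing over dyadic $r\ge\delta$ bounds the slice by $O(\delta^{5/6})$ for $m=3$ and by $O(\delta)$ for $m\ge4$. ∎

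### A.3. Proof of Proposition 6

Choose a basis of unit vectors $b_1,\dots,b_m$, no two of them orthogonal. Let $L_i$ multiply $b_i$ by $2$ and $b_i^\perp$ by $2^{-1/(m-1)}$. Put $a_i(\zeta)=1-(b_i\cdot\zeta)^2/|\zeta|^2$. Then $a_i(L_i\zeta)\le a_i(\zeta)$, with equality only if $\zeta$ is parallel or orthogonal to $b_i$. By the choice of basis,

$$\sum_i\{a_i(\zeta)-a_i(L_i\zeta)\}>0\qquad\text{for all }\zeta\ne0 .\tag{8}$$

Let $\mathcal G$ consist of the $L_i$, the translations by $e_i$ and $\sqrt2e_i$, and finitely many translations $t$ such that the balls $t+\frac12\mathsf B$ cover $\mathsf C$. Call $(\chi,L)$ *admissible* if both $\chi$ and $\chi\circ L$ belong to $C_c(\mathsf C)$.

*Two observations.* First, suppose that a signed Radon measure on $\mathsf C$ gives $\chi$ and $\chi\circ L$ the same integral for every admissible pair with $L\in\mathcal G$ a translation. It extends to a $\mathbb Z^m$-periodic measure, which is also invariant under $\sqrt2\,\mathbb Z^m$. It is therefore a multiple of Lebesgue measure.

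Second, by Plancherel's theorem,

$$N_i(f)^2:=\int a_i(\zeta)|\hat f(\zeta)|^2\,d\zeta=\inf_{\phi\in H^1}\|fb_i-\nabla\phi\|_2^2 .$$

Let $H$ be a diffeomorphism of $\mathbb R^m$ with $\|DH-I\|_\infty$ small. We have

$$(f\circ H)b_i-\nabla(\phi\circ H)=DH^{\top}\{(fb_i-\nabla\phi)\circ H\}+(f\circ H)(I-DH^\top)b_i .$$

Applying this identity to $H$ and to $H^{-1}$ gives

$$|N_i(f\circ H)-N_i(f)|\lesssim\|DH-I\|_\infty\,\|f\|_2 .\tag{9}$$

*A weakly null sequence.* Suppose that no $\eta$ works. Then there are $S_{L,j}\to L$ and $g_j$ such that

$$\int_{\mathsf B}g_j=0,\qquad\int_{\mathsf B}g_j^2=1,\qquad\|g_j-g_j\circ S_{L,j}\|_{L^2(\mathsf C)}\to0 .$$

Cutting off $S_{L,j}-L$ outside $\mathsf C$, we may assume that the $S_{L,j}$ are diffeomorphisms of $\mathbb R^m$ converging uniformly in $C^1$. If $L$ is the translation by $t$, then $S_{L,j}(\mathsf B)\supset t+\frac12\mathsf B$ for large $j$. So $g_j$ is bounded in $L^2(\mathsf C)$. For admissible pairs,

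$$\|(\chi g_j)\circ S_{L,j}-(\chi\circ L)\,g_j\|_2\to0 .\tag{10}$$

Any weak limit $g$ thus satisfies $\int\chi g=\int(\chi\circ L)g$. By the first observation $g$ is constant, and its mean on $\mathsf B$ is zero. Hence $g_j\rightharpoonup0$.

*The contradiction.* For a weakly null sequence in $L^2$, Tartar's theorem [17, Theorem 1.1] gives a subsequence and a nonnegative Radon measure $\mu$ on $\mathsf C\times S^{m-1}$ such that

$$\int a(\zeta/|\zeta|)\,|\widehat{\chi g_j}(\zeta)|^2\,d\zeta\to\int\chi(u)^2a(\zeta)\,d\mu(u,\zeta)$$

for all real $\chi\in C_c(\mathsf C)$ and $a\in C(S^{m-1})$. By (9) and (10), $N_i((\chi\circ L)g_j)-N_i((\chi g_j)\circ L)\to0$. Since $\det DL=1$, this says that

$$\int(\chi\circ L)^2\,a_i(\zeta)\,d\mu=\int\chi^2\,a_i(DL^\top\zeta)\,d\mu .\tag{11}$$

Taking translations in (11) shows that the $u$-marginal of $a_i\mu$ is a multiple of Lebesgue measure. The left side of (11) therefore equals $\int\chi^2a_i\,d\mu$ for every admissible pair.

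Choose $\chi$ equal to one on $\mathsf B$ and supported in $\frac32\mathsf B$. Each $(\chi,L_i)$ is admissible. Apply (11) with $L=L_i$, which is symmetric, and sum over $i$. By (8), $\int\chi^2\,d\mu=0$. But this integral equals $\lim\|\chi g_j\|_2^2\ge1$. ∎

### A.4. Proof of Proposition 7

(i) For $(m,k)=(2,3)$, failure means that $D^2h(v,e_1)\wedge D^2h(v,e_2)=0$ for all $v$. Expanding in $v$ shows that the three second partial derivatives are collinear. This has codimension $4$.

For $k=2$, failure means that a pencil of quadratic forms consists of singular forms. If all its members have rank at most one, they are multiples of one square. This settles $m=2$, with codimension $3$.

For $m=3$, suppose that one member is a nondegenerate form $Q(s_1,s_2)$ in two variables. Write another as $Q'(s_1,s_2)+2s_3\ell(s_1,s_2)+cs_3^2$. The determinant vanishes along the pencil only if $c=0$ and either $\ell=0$ or $\ell$ divides both $Q$ and $Q'$. In all cases the pencil has a common null vector or a common linear factor. Each family has dimension $2+6$ in a space of dimension $12$, so the codimension is $4$.

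(ii) and (iii). For $p=1$, regularity says that $u\mapsto D^2h(u,v)$ is invertible modulo $\nu$. Both claims follow directly.

Let $p=2$, and suppose that $\lambda D^2h$ is nondegenerate. For a curved germ this excludes only finitely many directions $\lambda$. Put $\psi=J(\partial_uh)(0)$ in (5). The first equation confines $u$ to the line $\mathbb R\omega$ on which $\lambda D^2h(\omega,V)=0$. Nondegeneracy gives $\partial_1\partial_\omega h_2\ne0$. So $h$ is $\sigma$-regular exactly when

$$\partial_v^2\partial_\omega h_2-\partial_1\partial_\omega h_2\;\partial_v^2\sigma_1-2\,\partial_v\partial_\omega h_1\;\partial_1\partial_v\sigma_2\ne0 .\tag{12}$$

The coefficient $\partial_v^2\sigma_1$ can be varied freely within $\Sigma$. This proves density in (ii), and openness follows from continuity.

For (iii), take $V=\{s_1=0\}$ and $v=e_2$. Add to $\sigma_2$ a small multiple of $s_1s_2$ if $m=2$, or of $s_1s_2+s_3^2$ if $m=3$. This keeps $\sigma$ in $\Sigma$. The added form is nondegenerate, so $\lambda D^2(\kappa+\sigma)$ is nondegenerate for all but finitely many multiples. This nondegeneracy thus holds on an open dense subset of $\Sigma$. There, take $h'$ to be $\kappa+\sigma$ plus a cubic term chosen so that (12) holds. ∎
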